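# The minimax risk of kernel-based learning of orthonormal functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Function estimation; Orthogonality constraints; Kernel-based methods; Minimax lower bounds

## Abstract

Orthogonality has been proposed as an inductive bias for estimating several functions from noisy samples. In this paper, we determine how much it can be worth in the worst case. We consider $r$ orthonormal functions with known bounds on their norms in a Sobolev-type reproducing kernel Hilbert space. Each is observed in Gaussian noise at $n$ inputs drawn from the measure that defines orthogonality. Under a growth restriction on the bounds, which still allows $r$ to be almost linear in $n$, the minimax risk equals the value $\mathcal P$ of an explicit concave program, up to an error $o(\mathcal P+(r^2+\log^3 n)/n)$. The lower bound applies to every estimator, and it is attained by a scheme that needs neither sampling from a posterior nor non-convex search. For the spline kernel and the norm bounds given by the sinusoids of the original experiments, no method can asymptotically lower the worst-case squared error of optimal single-task learning by more than 9.2%. When the bounds are close to the smallest feasible ones, the gain can instead be unbounded.

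## 1. Introduction

Multi-task learning rests on the expectation that relations among unknown functions make them easier to estimate. Assessing a particular relation requires a lower bound. Without one, a modest experimental gain may reflect either a weak algorithm or a weak inductive bias.

This question arises in the work of Scampicchio, Bisiacco and Pillonetto [1], who estimate mutually orthogonal functions in a reproducing kernel Hilbert space (RKHS). They propose a Gibbs sampler, and they study existence and convergence for the projection of single-task estimates onto the orthonormal systems. No error bounds are given. When the data cover the whole domain, their average fit moves only from 78.87 to 79.83.

The subject of this paper is the largest worst-case improvement that any method can achieve with such data.

### 1.1. Related work

**Exact minimax risks.** Pinsker [2] found the asymptotic minimax risk over an ellipsoid. Versions for regression are in [3,4], and a multivariate extension is in [5]. Lahiry and Nussbaum [6] obtain a Pinsker theorem for one unit vector, a pure quantum state. Single- and multi-task ridge regression are compared in [7] for tasks that resemble each other. These results do not involve orthogonality among tasks.

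**Orthogonality constraints.** The closest function class we know is that of Amini and Wainwright [8], who consider orthonormal principal components in an RKHS ball. They obtain minimax rates in the sample sizes, and explicitly leave aside the optimal dependence on the number of components and on the radius. General bounds for principal subspaces, up to constant factors, are given in [9,10]. An exact constant is known for orthogonal group synchronization [11], where smoothness plays no role. Joint coding of orthogonal functions with a shared feature is studied in [12]. On the computational side, least squares under orthonormality constraints is NP-hard in general [13].

### 1.2. Contribution

We prove a Pinsker theorem for orthonormal systems, under the sampling model and the assumptions (A1)–(A2) of Section 2. Each task has its own smoothness bound, and the number of tasks may grow with the sample size. The leading constant is identified whenever the risk is at least of order $(r^2+\log^3n)/n$. In all cases, we obtain the ratio between multi- and single-task minimax risks in closed form, up to $o(1)$.

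The class is not convex and does not shrink around a point, so local linearization does not suffice. For the lower bound, we rotate a random orthonormal system until all the smoothness bounds hold exactly, and show that the rotation carries a negligible amount of information. For the upper bound, we construct quadratic coordinates in which the whole class satisfies an ellipsoidal inequality.

### 1.3. Outline

Section 2 states the problem. Section 3 introduces the concave program and the estimator. The main theorem is proved in Section 4 and evaluated in Section 5. Section 6 discusses its scope.

## 2. Problem statement

Let $\mu$ be a probability measure on $\mathcal X$. Let $\phi_1,\phi_2,\dots$ be the eigenfunctions of the kernel, orthonormal in $\mathcal L^2(\mu)$, with eigenvalues $1/a_k$, where $0<a_1\le a_2\le\cdots$. The norm of the RKHS $\mathcal H$ is then $\|\sum_k c_k\phi_k\|_{\mathcal H}^2=\sum_k a_kc_k^2$.

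**(A1)** For some $\alpha>0$ and $\beta>1$, one has $a_k/k^\beta\to\alpha$. Moreover, $\sum_{k\le N}\phi_k(x)^2\le C_0N$ for all $N$ and $x$.

The spline kernel $\min(x,x')$ used in [1], with $\mu$ uniform on $[0,1]$, satisfies (A1). It has $a_k=\pi^2(k-\frac12)^2$ and $\phi_k(x)=\sqrt2\sin((k-\frac12)\pi x)$.

The measurements are
$$y_{li}=f_i(x_{li})+e_{li},\qquad l=1,\dots,n,\quad i=1,\dots,r. \tag{1}$$
For each task, the inputs are independent with law $\mu$. Their joint law across tasks is arbitrary but does not depend on $f$, so both shared and independent inputs are allowed. The noises are independent $\mathcal N(0,\sigma^2)$ variables, independent of the inputs. We put $\varepsilon^2=\sigma^2/n$.

Given $R_1\le\dots\le R_r$, define
$$\mathcal F=\{f\in\mathcal H^r:\ \langle f_i,f_j\rangle_{\mathcal L^2}=\delta_{ij},\ \|f_i\|_{\mathcal H}\le R_i\},\qquad
\mathcal R=\inf_{\hat f}\sup_{f\in\mathcal F}\ \mathbb E\sum_{i=1}^r\|\hat f_i-f_i\|^2_{\mathcal L^2}.$$
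The infimum is over all estimators, including randomized ones. The unit norms are as in Section 4 of [1]. Let
$$E_m=\sum_{i\le m}(R_i^2-a_i),\qquad m=0,\dots,r .$$
By Lemmas 1 and 2 below, $\mathcal F$ is non-empty exactly when all the $E_m$ are non-negative.

Limits are taken as $n\to\infty$. The kernel and $\sigma>0$ are fixed, while $r$ and the $R_i$ may depend on $n$, subject to the following condition.

**(A2)** All the $E_m$ are non-negative, and $R_r^2=o(n^\beta/\log^{\beta+1}n)$.

Since $rR_r^2\ge\sum_{i\le r}a_i$, this implies $r=o(n/\log n)$.

We identify $f$ with the matrix $F_{ki}=\langle\phi_k,f_i\rangle_{\mathcal L^2}$, and call it a *frame* if $F^\top F=I_r$. The norm $\|\cdot\|$ is the Frobenius norm, and $A_{[m]}$ denotes the first $m$ rows of $A$. The matrix $J$ consists of $I_r$ followed by zero rows. Finally, $\Pi_m$ is the $r\times r$ projection onto the first $m$ coordinates, and $P^m=F\Pi_mF^\top$ is the projection onto the span of the first $m$ tasks.

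## 3. Methodology

### 3.1. Single-task case: review of Pinsker's bound

Suppose that coefficients with $\sum_k a_kc_k^2\le b$ are observed in independent Gaussian noise of variance $\varepsilon^2$. Define
$$p_0(b)=\sup\Big\{\sum_k\frac{\varepsilon^2t_k}{\varepsilon^2+t_k}:\ t\ge0,\ \sum_ka_kt_k\le b\Big\},\qquad
p(b)=\Big(\frac{(\beta+1)b}{\alpha}\Big)^{\frac1{\beta+1}}\Big(\frac{\beta\varepsilon^2}{\beta+2}\Big)^{\frac\beta{\beta+1}}.$$
Pinsker's theorem [2], [14, Chapter 3] states that, as $b/\varepsilon^2\to\infty$, both the minimax risk and $p_0(b)$ equal $(1+o(1))p(b)$. This risk is attained by a linear filter with weights $(1-\sqrt{\nu a_k})_+$.

In particular, (A2) differs only by a logarithmic factor from the consistency condition $p(R_r^2)\to0$.

### 3.2. Multi-task case: a concave program

Index pairs $(k,j)$ will always satisfy $1\le j\le r$ and $k>j$, unless stated otherwise. Let $\chi_k=2$ for $k\le r$ and $\chi_k=1$ for $k>r$, and put $g_{kj}=(a_k-a_j)/\chi_k$. Define
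$$\mathcal P=\sup\Big\{\sum_{k,j}\frac{\varepsilon^2t_{kj}}{\varepsilon^2+t_{kj}}:\quad t\ge0,\quad \sum_{j\le m<k}g_{kj}t_{kj}\le E_m\ \text{ for } m=1,\dots,r\Big\}. \tag{2}$$
To interpret (2), rotate the frame $(\phi_1,\dots,\phi_r)$ slightly in the plane of $\phi_j$ and $\phi_k$. This moves $\chi_k$ tasks. If their total squared displacement is $t_{kj}$, then $\sum_{i\le m}\|f_i\|_{\mathcal H}^2$ grows by about $g_{kj}t_{kj}$ whenever $j\le m<k$.

Let $L$ be the smallest integer with $L\ge r$ and $\varepsilon^2La_{2L}\ge R_r^2$, and let $N=\lceil\sqrt{Ln/\log n}\,\rceil$. By (A2),
$$L=o(N),\qquad N=o(n/\log n),\qquad N/\log n\to\infty .$$

Restrict (2) to $k\le N$. The constraints are affine, and the objective is concave on the open set $t>-\varepsilon^2$. Hence Lagrange multipliers $\nu_1,\dots,\nu_r\ge0$ exist [15, Theorem 28.2]. Write $\nu(I)=\sum_{m\in I,\,m\le r}\nu_m$ and $w_{kj}=g_{kj}\,\nu([j,k))$. Since
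$$\sup_{t\ge0}\Big(\frac{\varepsilon^2t}{\varepsilon^2+t}-wt\Big)=\varepsilon^2(1-\sqrt w)_+^2,$$
the multipliers satisfy
$$\sum_m\nu_mE_m+\varepsilon^2\sum_{j<k\le N}(1-\sqrt{w_{kj}})_+^2\le\mathcal P. \tag{3}$$
Both $g_{kj}$ and $w_{kj}$ are non-decreasing in $k$ and non-increasing in $j$.

### 3.3. Reduction to a Gaussian matrix model

We first fit each task by least squares, following the analysis in [16]. Let $\Phi_i=(\phi_k(x_{li}))_{l\le n,\,k\le N}$ and $\eta=(N\log n/n)^{1/4}\to0$. Define the event
$$\mathcal G=\{\|n^{-1}\Phi_i^\top\Phi_i-I\|_{\rm op}\le\eta\ \text{ for all } i\}.$$
The matrix Chernoff bound [17] gives $\mathbb P(\mathcal G^c)\le2rN\exp(-\eta^2n/(3C_0N))$, which decays faster than any power of $n$.

Put $\bar\varepsilon^2=\varepsilon^2/(1-\eta)$. On $\mathcal G$, add to the least squares coefficients of task $i$ an independent centred Gaussian vector with covariance $\bar\varepsilon^2I-\sigma^2(\Phi_i^\top\Phi_i)^{-1}$. Collecting the results as columns and padding with zero rows, we obtain
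$$Y=F+\bar\varepsilon Z+B. \tag{4}$$
Given the inputs, the first $N$ rows of $Z$ have independent standard Gaussian entries. The other rows vanish.

The matrix $B$ depends only on $f$ and the inputs. Let $f_i^{>}=\sum_{k>N}F_{ki}\phi_k$. Column $i$ of $B$ consists of the least squares coefficients of $f_i^>$, followed by the entries $-F_{ki}$ for $k>N$. The vector $n^{-1}\Phi_i^\top(f_i^>(x_{li}))_l$ is an average of independent centred vectors, so its second moment is at most $(C_0N/n)\|f_i^>\|_{\mathcal L^2}^2$. Therefore
$$\mathbb E\,1_{\mathcal G}\|B\|^2\le(1+o(1))\sum_i\|f_i^>\|^2_{\mathcal L^2}. \tag{5}$$

### 3.4. Multi-task estimation by quadratic shrinkage

Fix $\delta\in(0,1/4)$. By (A1), there is an integer $K$ such that $a_s\le\delta a_{Ks}$ for all $s$. Let $M=Kr$, so that $M\le N$ for large $n$.

For $M<k\le N$, put $\lambda_{kj}=\min(1,\sqrt{w_{kj}})$.

For $k\le M$, divide the positive integers into consecutive blocks of length $h=\lceil\delta r/K\rceil$. The number of blocks meeting $[1,M]$ is bounded in terms of $\delta$ and $K$. Define
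$$j^+=(\lceil j/h\rceil+1)h+1\in(j+h,j+2h],\qquad k^-=(\lceil k/h\rceil-2)h+1\in(k-2h,k-h],$$
and let $I_{kj}=[j^+,k^-)\cap[1,r]$. If $\nu(I_{kj})>0$, put
$$\lambda_{kj}=\min(1,\sqrt{w_{k^-j^+}}),\qquad C_{kj}=\frac1{\nu(I_{kj})}\sum_{m\in I_{kj}}\nu_m\Pi_m .$$
Otherwise set both to zero. These quantities depend only on the blocks of $k$ and $j$, and
$$\chi_k\lambda_{kj}^2\le(a_k-a_j)\,\nu(I_{kj})\qquad(k\le M). \tag{6}$$

For an array $X=(X_{kj})$, let $\Lambda X$ be the $M\times r$ matrix with zero diagonal and
$$(\Lambda X)_{kj}=\lambda_{kj}X_{kj}\quad(j<k\le M),\qquad(\Lambda X)_{jk}=-\lambda_{kj}X_{kj}\quad(j<k\le r).$$
Thus $\|\Lambda X\|^2=\sum\chi_k\lambda_{kj}^2X_{kj}^2$. For an $M\times r$ matrix $U$ with rows $u_k$, define
$$\xi(U)_{kj}=u_kC_{kj}u_j^\top,\qquad\Omega(U)=\Lambda\xi(U).$$
Near $(\phi_1,\dots,\phi_r)$, the $\xi_{kj}$ agree to first order with the rotation angles of Section 3.2, whenever $C_{kj}\ne0$. Their advantage is that they can be bounded on all of $\mathcal F$.

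Let $\operatorname{off}(A)$ be $A$ with its diagonal set to zero, and put $\tilde U=Y_{[M]}\big(I-\tfrac12\operatorname{off}(Y^\top Y)\big)$. The shrinkage map is
$$\Psi(Y)_{[M]}=\tilde U-\Omega(\tilde U)\tilde U_{[r]},\qquad\Psi(Y)_{kj}=(1-\lambda_{kj})Y_{kj}\quad(M<k\le N), \tag{7}$$
with zero rows after the $N$-th.

Finally, let $\operatorname{cl}_s$ truncate singular values at $s$. This is the Frobenius projection onto $\{\|A\|_{\rm op}\le s\}$. Put $\rho=4\bar\varepsilon\sqrt N\to0$.

> **Algorithm 1.** Input: the data, $\sigma$, the kernel eigenpairs, the radii and $\delta$. Output: a frame $\hat F$.
>
> 1. Compute the multipliers $\nu$ of Section 3.2.
> 2. If $\mathcal G$ fails, return $J$. Otherwise form $Y$ as in (4).
> 3. Set $Y'=\operatorname{cl}_2(Y)$ and $\Gamma(Y)=Y'+\operatorname{cl}_\rho(\Psi(Y')-Y')$.
> 4. Return an orthonormal polar factor of the $N\times r$ matrix $\Gamma(Y)$.

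Step 1 is a convex problem that does not involve the data. Step 4 is the projection studied in [1].

## 4. Theoretical analysis of the minimax risk

Two questions are addressed in this section.

**(Q1):** Can any estimator have a worst-case risk appreciably below $\mathcal P$?

**(Q2):** Does Algorithm 1 reach $\mathcal P$?

**Theorem 1.** *Consider model (1) under (A1) and (A2), and let $S=\mathcal P+\varepsilon^2(r^2+\log^3n)$. Then*
$$\mathcal R=\mathcal P+o(S).$$
*For every fixed $\delta\in(0,1/4)$, the risk of Algorithm 1 is at most $\mathcal P+(6\delta+o(1))S$, uniformly over $\mathcal F$.*

The proof occupies the rest of the section. By passing to subsequences, we may assume that $r$ is constant or tends to infinity. In the second case, $a_{\lceil ur\rceil}/a_r\to u^\beta$ uniformly for bounded $u>0$. Hence, for each fixed $\tau>0$ and large $n$,
$$j\le r,\quad k\ge j+\tau r\quad\Longrightarrow\quad a_k-a_j\ge\tfrac12\tau^\beta a_r. \tag{8}$$
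In this section, implicit constants may depend on $\delta$.

### 4.1. Preliminary results

The identity in the first lemma is the standard one behind Ky Fan's inequality [18]. See [19] for its use in principal component analysis.

**Lemma 1.** *Every frame in $\mathcal H^r$ satisfies*
$$\sum_{i\le m}(\|f_i\|_{\mathcal H}^2-a_i)=\sum_{j\le m}(a_m-a_j)(1-P^m_{jj})+\sum_{k>m}(a_k-a_m)P^m_{kk}. \tag{9}$$
*If $f\in\mathcal F$ and $M'\ge r$, then*
$$\sum_{j\le m<k\le M'}(a_k-a_j)(P^m_{kj})^2+\sum_{k>M'}(a_k-a_r)P^m_{kk}\le E_m. \tag{10}$$

*Proof.* The left side of (9) is $\sum_ka_kP^m_{kk}-\sum_{j\le m}a_j$, and $\operatorname{tr}P^m=m$. This gives (9). For (10), split $a_k-a_j=(a_k-a_m)+(a_m-a_j)$. Then use (9) together with $\sum_{l\ne i}(P^m_{li})^2=P^m_{ii}(1-P^m_{ii})$. ∎

The next lemma is a variant of the plane rotation proof of the Schur–Horn theorem [20].

**Lemma 2.** *Suppose that a frame $F$ satisfies $\sum_{i\le m}\|f_i\|^2_{\mathcal H}\le\sum_{i\le m}R_i^2$ for all $m$. Then $FQ\in\mathcal F$ for a product $Q$ of at most $r$ plane rotations, which can be chosen measurably in $F$.*

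*Proof.* Write $s_i=\|f_i\|_{\mathcal H}^2$. Let $k$ be the first index with $s_k>R_k^2$, if there is one. By assumption, there is a first $j<k$ with $s_j<R_j^2$. Thus $s_j<R_j^2\le R_k^2<s_k$.

Rotating $(f_j,f_k)$ preserves $s_j+s_k$, and a quarter turn exchanges the two values. Stop at the first angle for which $s_j=R_j^2$ or $s_k=R_k^2$. The assumption still holds, because $s_i\le R_i^2$ for all $i<k$ and the later partial sums are unchanged. The number of equalities $s_i=R_i^2$ has increased, so the process ends within $r$ steps. ∎

**Lemma 3.** *One has $E_r/(a_N-a_r)=o(S)$. Moreover, $q=\sum_{k>r}P^r_{kk}$ satisfies $\varepsilon^2rq=o(S)$, uniformly over $\mathcal F$.*

*Proof.* Let $b_j\ge0$ satisfy $\sum_{j\le m}b_j\le E_m$ for all $m$, and let $\ell\ge r$. Set $t_{kj}=\min(\varepsilon^2,b_j/(\ell a_{2\ell}))$ for $\ell<k\le2\ell$, and $t_{kj}=0$ otherwise. This is feasible in (2), so
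$$\sum_j\min(\varepsilon^2\ell,\ b_j/a_{2\ell})\le2\mathcal P. \tag{11}$$

First let the $b_j$ be the increments of $m\mapsto\min_{l\ge m}E_l$. They sum to $E_r$, and $0\le b_j\le(E_j-E_{j-1})_+\le R_r^2$. With $\ell=L$, (11) gives $E_r\le2a_{2L}\mathcal P$. The first claim follows from $r\le L=o(N)$.

The second claim is trivial for constant $r$, since $q\le r$. If $r\to\infty$, take $b_j=\sum_{k>r}(a_k-a_r)F_{kj}^2$, which is admissible by (10). Fix $\tau\in(0,1)$. The rows $r<k<(1+\tau)r$ contribute at most $\tau r$ to $q$. By (8),
$$q\le\tau r+\sum_j\min\big(1,\ 2b_j/(\tau^\beta a_r)\big).$$
For $\ell=\lceil r/\tau\rceil$, the ratio $a_{2\ell}/a_r$ is bounded, while $\varepsilon^2r\to0$. Termwise comparison with (11) gives $\varepsilon^2rq\le\tau\varepsilon^2r^2+2\tau\mathcal P$ for large $n$. Since $\tau$ is arbitrary, the claim follows. ∎

### 4.2. Lower bound: answer to (Q1)

**Step 1: a Gaussian prior.** Fix $\delta\in(0,1/4)$ and put $\kappa=\delta^\beta/2$. Take a feasible $t$ in (2) with value at least $\mathcal P-\delta S$, and modify it as follows.

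- Set $t_{kj}=0$ for $k>N$. By the last constraint in (2) and Lemma 3, this loses $o(S)$.
- Set $t_{kj}=0$ when $a_k-a_j<\kappa a_r$. This loses at most $\delta\varepsilon^2r^2$ by (8) if $r\to\infty$, and $O(\varepsilon^2)$ if $r$ is constant.
- Replace $t_{kj}$ by $(1-2\delta)\min(t_{kj},\varepsilon^2/\delta)$. This retains at least a fraction $1-3\delta$ of the value.

The value is now at least $\mathcal P-(5\delta+o(1))S$.

Let $\gamma$ be the law of independent variables $\theta_{kj}\sim\mathcal N(0,t_{kj})$. Let $X$ be the strictly lower triangular $N\times r$ matrix with $X_{kj}=\theta_{kj}/\sqrt{\chi_k}$. Put $\rho_0=4\varepsilon\sqrt{N/\delta}\to0$, and let $\mathcal C$ be the set on which
$$\|\theta\|^2\le4S/\delta,\qquad\|X\|_{\rm op}\le\rho_0,\qquad\sum_{j\le m<k}(a_k-a_j)X_{kj}^2\le(1-\delta)E_m\quad(m=1,\dots,r).$$

We have $\mathbb E\|\theta\|^2\le(1+1/\delta)\mathcal P$. By Jensen's inequality, adding independent Gaussians until every entry of $X$ has variance $\varepsilon^2/\delta$ can only increase $\mathbb E\|X\|_{\rm op}$. A standard Gaussian $N\times r$ matrix has expected norm at most $\sqrt N+\sqrt r$ [21], so $\mathbb E\|X\|_{\rm op}\le\rho_0/2$. By Markov's inequality, each of the first two conditions has probability at least $1/2$, and each of the other $r$ has probability at least $\delta$.

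All these conditions define closed symmetric convex sets. The Gaussian correlation inequality [22] states that $\gamma(A\cap A')\ge\gamma(A)\gamma(A')$ for such sets. Hence
$$\gamma(\mathcal C)\ge\delta^r/4. \tag{12}$$

**Step 2: membership in $\mathcal F$.** For $\theta\in\mathcal C$, let $F(\theta)$ be the Gram–Schmidt orthonormalization of the columns of $J+X$.

Fix $m$. Split the first $m$ columns of $X$ into the top $m\times m$ block $X_1$ and the remaining block $X_2$. The range of $P^m$ is the graph of $W=X_2(I+X_1)^{-1}$. The two diagonal blocks of $P^m$ are therefore
$$(I+W^\top W)^{-1}\succeq I-W^\top W\qquad\text{and}\qquad W(I+W^\top W)^{-1}W^\top\preceq WW^\top.$$
It follows that the quantity (9) is at most $|W|_m^2$, where $|A|_m^2=\sum_{j\le m<k}(a_k-a_j)A_{kj}^2$.

Each row of $W-X_2=-X_2X_1(I+X_1)^{-1}$ has norm at most $2\rho_0$ times that of the same row of $X_2$. Also, $a_k\le(1+1/\kappa)(a_k-a_j)$ whenever $X_{kj}\neq0$. Thus
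$$|W-X_2|_m^2\le4\rho_0^2\sum_{j\le m<k}a_kX_{kj}^2\le4\rho_0^2(1+1/\kappa)\,|X_2|_m^2 .$$
Since $|X_2|_m^2\le(1-\delta)E_m$, for large $n$ we get $|W|_m^2\le E_m$ for every $m$. Lemma 2 then provides $Q(\theta)$ with $F(\theta)Q(\theta)\in\mathcal F$.

Round the rotation angles down to multiples of $\varepsilon/(2r)$. The resulting matrix $\tilde Q(\theta)$ satisfies $\|\tilde Q(\theta)-Q(\theta)\|\le\varepsilon$. It lies in a fixed finite set $\mathcal Q$ of orthogonal matrices with
$$\log|\mathcal Q|=O(r\log n)=o(S/\varepsilon^2). \tag{13}$$

**Step 3: linearization.** Let $X_0=X_{[r]}$ and $\bar F(\theta)=J+X-JX_0^\top$. The map $\theta\mapsto\bar F(\theta)$ is an affine isometry. For $F_0=(J+X)(I+X_0^\top)^{-1}$, direct multiplication gives
$$\bar F-F_0=(X-JX_0^\top)X_0^\top(I+X_0^\top)^{-1},$$
$$H:=F_0^\top F_0-I=(I+X_0)^{-1}(X^\top X-X_0X_0^\top)(I+X_0^\top)^{-1}.$$
On $\mathcal C$ and for large $n$, we thus have $\|\bar F-F_0\|\le2\rho_0\|\theta\|$, $\|H\|\le8\rho_0\|\theta\|$ and $\|H\|_{\rm op}\le1/2$.

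Since $I+X_0^\top$ is unit upper triangular, $F_0=F(\theta)T$ for an upper triangular $T$ with positive diagonal and $T^\top T=I+H$. Using $T_{ii}-1\ge\log T_{ii}$,
$$\|F_0-F(\theta)\|^2=\operatorname{tr}H-2\sum_i(T_{ii}-1)\le\operatorname{tr}H-\log\det(I+H)\le\|H\|^2.$$
Consequently, uniformly on $\mathcal C$,
$$\|F(\theta)Q(\theta)-\bar F(\theta)\tilde Q(\theta)\|\le10\rho_0\|\theta\|+\varepsilon=o(\sqrt S). \tag{14}$$

**Step 4: change of measure.** Consider two joint laws for $\theta$, $\tilde Q$ and the data.

- Under $\mathbb P_1$, draw $\theta$ from $\gamma$ conditioned on $\mathcal C$, set $\tilde Q=\tilde Q(\theta)$, and generate (1) from $F(\theta)Q(\theta)$.
- Under $\mathbb P_0$, draw $\theta$ from $\gamma$, draw $\tilde Q$ independently and uniformly from $\mathcal Q$, and generate (1) from $\bar F(\theta)\tilde Q$.

The Kullback–Leibler divergence between the data laws generated by $F$ and $F'$ is $\|F-F'\|^2/(2\varepsilon^2)$. By the chain rule and (12)–(14),
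$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\log(4\delta^{-r})+\log|\mathcal Q|+o(S/\varepsilon^2)=o(S/\varepsilon^2). \tag{15}$$

Under $\mathbb P_0$, the law of $\theta$ given $\tilde Q$ and the data is Gaussian. On $\mathcal G$, the information matrix of the data is at most $(1+\eta)\varepsilon^{-2}I$. The posterior covariance therefore satisfies
$$\Sigma\succeq\operatorname{diag}(s_{kj}),\qquad s_{kj}=\frac{\varepsilon^2t_{kj}}{\varepsilon^2+(1+\eta)t_{kj}}\le\varepsilon^2 .$$
The sum $v=\sum s_{kj}$ lies between $\mathcal P-(5\delta+o(1))S$ and $S$.

Let $\hat F$ be any estimator. Since $\theta\mapsto\bar F(\theta)\tilde Q$ is an affine isometry, on $\mathcal G$ we have, for $u>0$,
$$\mathbb E_0\big[e^{-u\|\hat F-\bar F(\theta)\tilde Q\|^2}\,\big|\,\tilde Q,\text{data}\big]\le\det(I+2u\Sigma)^{-1/2}\le e^{-uv+u^2\varepsilon^2S}.$$
Take $u=\delta/(2\varepsilon^2)$. By Markov's inequality, the event
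$$\mathcal A=\mathcal G\cap\{\|\hat F-\bar F(\theta)\tilde Q\|^2\le v-\delta S\}$$
has $\mathbb P_0(\mathcal A)\le\exp(-\delta^2S/(4\varepsilon^2))$. The data processing inequality and (15) then give
$$\mathbb P_1(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal A))}\to0,$$
uniformly over estimators.

Since $\mathbb P_1(\mathcal G)\to1$, (14) yields
$$\mathbb E_1\|\hat F-F(\theta)Q(\theta)\|^2\ge\mathcal P-(6\delta+o(1))S.$$
Under $\mathbb P_1$ the true frame belongs to $\mathcal F$. As $\delta$ is arbitrary, $\mathcal R\ge\mathcal P-o(S)$.

### 4.3. Upper bound: answer to (Q2)

Fix $F\in\mathcal F$. All estimates below are uniform in $F$. We first apply $\Psi$ to the ideal data $Y^0=F+\bar\varepsilon Z$, on the event $\mathcal Z=\{\bar\varepsilon\|Z\|_{\rm op}\le\rho\}$. Gaussian concentration gives $\mathbb P(\mathcal Z^c)\le e^{-2N}$ [21]. Write $A\approx A'$ when $\mathbb E\,1_{\mathcal Z}\|A-A'\|^2=o(S)$.

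Put $U=F_{[M]}$ and $V=F_{[r]}$, and let $Q$ now be an orthogonal polar factor of $V$. The singular values of $V$ are at most one, so $\|V-Q\|^2\le r-\|V\|^2=q$ and $\|F-JQ\|^2\le2q$.

We repeatedly use the following fact. Let $W$ be a random matrix with at most $M$ rows, each having second moment matrix at most $I$. Then $\mathbb E\|WA\|^2\le M\|A\|^2$ for deterministic $A$. By Lemma 3,
$$\|A\|^2\le2q\quad\Longrightarrow\quad\bar\varepsilon WA\approx0. \tag{16}$$

**Step 1: the bias.** When $\nu(I_{kj})>0$, the entry $\xi(U)_{kj}$ is the $\nu$-weighted average of $P^m_{kj}$ over $m\in I_{kj}\subset[j,k)$. Jensen's inequality and (6) give
$$\|\Omega(U)\|^2\le\sum_m\nu_m\sum_{j\le m<k\le M}(a_k-a_j)(P^m_{kj})^2 .$$
For $k>M$ we have $a_k\le(a_k-a_r)/(1-\delta)$, so
$$\sum_j\lambda_{kj}^2F_{kj}^2\le\frac{a_k-a_r}{1-\delta}\sum_m\nu_mP^m_{kk}.$$
Adding these bounds and using (10), we obtain the ellipsoidal inequality announced in Section 1.2:
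$$\|\Omega(U)\|^2+\sum_{M<k\le N}\sum_j\lambda_{kj}^2F_{kj}^2\le\frac1{1-\delta}\sum_m\nu_mE_m. \tag{17}$$

**Step 2: the noise in $\tilde U$.** Let $D=\tilde U-U$, with $\tilde U$ computed from $Y^0$. Since $F$ is a frame,
$$\operatorname{off}(Y^{0\top}Y^0)=\bar\varepsilon\operatorname{off}(F^\top Z+Z^\top F)+\bar\varepsilon^2\operatorname{off}(Z^\top Z).$$
The map $\operatorname{off}$ at most doubles the operator norm, so $\|D\|_{\rm op}=O(\rho)$ on $\mathcal Z$. Three contributions to $D$ are negligible:

- $\bar\varepsilon^2\operatorname{off}(Z^\top Z)$ has second moment at most $\bar\varepsilon^4r^2N=o(S)$;
- the diagonal of $\bar\varepsilon F^\top Z$ has second moment at most $\bar\varepsilon^2r=o(S)$;
- on $\mathcal Z$, the product $\bar\varepsilon Z_{[M]}\operatorname{off}(Y^{0\top}Y^0)$ has second moment $O(\rho^2\varepsilon^2r^2)=o(S)$.

Hence $D\approx\bar\varepsilon\big[Z_{[M]}-\frac12U(F^\top Z+Z^\top F)\big]$. By (16) and its transpose, we may replace first $F$ and then $U$ by $JQ$. The matrix $\zeta=Z_{[M]}Q^\top$ is standard Gaussian, and we obtain
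$$D\approx\bar\varepsilon\,\Xi Q,\qquad\Xi=\zeta-\tfrac12J(\zeta_{[r]}+\zeta_{[r]}^\top). \tag{18}$$
The top block of $\Xi$ is skew-symmetric. The entries $\Xi_{kj}$ with $k>j$ are independent, with variances $1/\chi_k$. In particular, $\mathbb E\,1_{\mathcal Z}\|D\|^2=O(S)$.

**Step 3: the noise in $\Omega(\tilde U)$.** By the block structure, $\Omega(A)$ is a sum of a bounded number of terms $A_1ACA^\top A_2$, where $A_1,C,A_2$ are fixed matrices of operator norm at most one. Thus
$$\Omega(U+D)=\Omega(U)+\Omega'(D)+\Omega(D),$$
where $\Omega'$ is linear, $\|\Omega'(D)\|=O(\|D\|)$ and $\|\Omega(D)\|=O(\|D\|_{\rm op}\|D\|)$. By (18), $\Omega(\tilde U)\approx\Omega(U)+\Omega'(\bar\varepsilon\Xi Q)$.

Let $d_k$ be the rows of $\bar\varepsilon\Xi Q$. Then $\Omega'(\bar\varepsilon\Xi Q)$ is $\Lambda$ applied to the array
$$d_kC_{kj}u_j^\top+u_kC_{kj}d_j^\top=\bar\varepsilon(\Xi QV^\top)_{kj}+\Theta_{kj},\qquad\Theta_{kj}=d_k(C_{kj}-I)u_j^\top+u_kC_{kj}d_j^\top .$$
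Each $d_k$ has covariance at most $\bar\varepsilon^2I$. Moreover, $\|u_j(I-\Pi_m)\|^2\le1-P^m_{jj}$ and $\|u_k\Pi_m\|^2=P^m_{kk}$. By Jensen's inequality and (6),
$$\mathbb E\|\Lambda\Theta\|^2\le2\bar\varepsilon^2\sum_{j<k\le M}\ \sum_{m\in I_{kj}}\nu_m\,a_M\,(1-P^m_{jj}+P^m_{kk}).$$

Suppose that $r\to\infty$. For $m\in I_{kj}$, both $m-j$ and $k-m$ exceed $h$. By (8), $a_M$ is then at most a constant times each of $a_m-a_j$ and $a_k-a_m$. By (9) and (3), the last display is $O(\varepsilon^2M\sum_m\nu_mE_m)=o(S)$. If $r$ is constant, then directly $\mathbb E\|\Lambda\Theta\|^2=O(\varepsilon^2)=o(S)$.

Finally, (16) allows us to replace $QV^\top$ by $I$. Therefore
$$\Omega(\tilde U)\approx\Omega(U)+\bar\varepsilon\Lambda\Xi. \tag{19}$$

**Step 4: the risk of $\Psi(Y^0)$.** Multiply (19) by $\tilde U_{[r]}=V+D_{[r]}$. The right side of (19) has second moment $O(S)$ and $\|D\|_{\rm op}=O(\rho)$, so $D_{[r]}$ can be dropped. Also, $\bar\varepsilon(\Lambda\Xi)V\approx\bar\varepsilon(\Lambda\Xi)Q$ by (16). From (7) and (18),
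$$\Psi(Y^0)_{[M]}-U\approx-\Omega(U)V+\bar\varepsilon(\Xi-\Lambda\Xi)Q .$$
The first term is deterministic, with norm at most $\|\Omega(U)\|$. The second is centred, with second moment $\bar\varepsilon^2\sum_{j<k\le M}(1-\lambda_{kj})^2$.

The rows $M<k\le N$ are filtered linearly. The rows $k>N$ contribute at most $E_r/(a_N-a_r)=o(S)$, by (10) and Lemma 3. Hence (17) gives
$$\mathbb E\,1_{\mathcal Z}\|\Psi(Y^0)-F\|^2\le\frac1{1-\delta}\sum_m\nu_mE_m+\bar\varepsilon^2\sum_{j<k\le N}(1-\lambda_{kj})^2+o(S).$$

If $k\le M$, $j\le r-2h$ and $k-j>4h$, monotonicity gives $1-\lambda_{kj}\le(1-\sqrt{w_{k-2h,\,j+2h}})_+$. The shifted pairs are distinct and have first index at most $M$. The remaining pairs with $k\le M$ number at most $6hM\le6\delta r^2+O(r)$. Using (3), we conclude that
$$\mathbb E\,1_{\mathcal Z}\|\Psi(Y^0)-F\|^2\le\frac{\mathcal P}{1-\delta}+6\delta\varepsilon^2r^2+o(S)\le\mathcal P+(6\delta+o(1))S. \tag{20}$$

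**Step 5: the actual data and the final projection.** By the representation of $\Omega$ in Step 3, $\Psi$ is Lipschitz in Frobenius norm on $\{\|A\|_{\rm op}\le2\}$, with a constant independent of $n$. Hence $\Gamma$ is globally Lipschitz, and $\|\Gamma(Y)-\Gamma(Y^0)\|=O(\|B\|)$.

On $\mathcal Z$, the matrix $\Gamma(Y^0)$ is the projection of $\Psi(Y^0)$ onto the convex set $\{A:\|A-Y^0\|_{\rm op}\le\rho\}$, which contains $F$. Thus
$$\|\Gamma(Y^0)-F\|\le\|\Psi(Y^0)-F\|,\qquad\|\Gamma(Y^0)-F\|_{\rm op}\le2\rho .$$

For polar decompositions $A=WH$ and $A'=W'H'$, one has
$$\langle A-A',W-W'\rangle=\tfrac12\operatorname{tr}\big[(H+H')(W-W')^\top(W-W')\big].$$
This gives the known bound $\|W-W'\|\le2\|A-A'\|/(s_{\min}(A)+s_{\min}(A'))$, where $s_{\min}$ is the smallest singular value [23]. Apply it to the pairs $(\Gamma(Y),\Gamma(Y^0))$ and $(\Gamma(Y^0),F)$. On $\mathcal G\cap\mathcal Z$, we get
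$$\|\hat F-F\|\le(1-\rho)^{-1}\|\Psi(Y^0)-F\|+O(\|B\|).$$

By (5), (10) and Lemma 3, $\mathbb E\,1_{\mathcal G}\|B\|^2=o(S)$. Outside $\mathcal G\cap\mathcal Z$ the loss is at most $4r$, and this event has probability $o(1/n)$. So the risk of $\hat F$ obeys the bound in (20). Letting $\delta\to0$ completes the proof of Theorem 1. ∎

## 5. Examples

We now evaluate (2) analytically. The benchmark is the single-task minimax risk $\mathcal R_0$, defined like $\mathcal R$ but with only the constraints $\|f_i\|_{\mathcal H}\le R_i$. Under (A1) and (A2),
$$\mathcal R_0=(1+o(1))\sum_ip(R_i^2). \tag{21}$$

To see this, note that truncation at $N$ costs at most $R_i^2/a_N=o(p(R_i^2))$ per task, uniformly in $i$. For the upper bound, apply Pinsker's filter to each column of (4), use (5), and return zero outside $\mathcal G$. For the lower bound, use independent least favourable priors on the truncated ellipsoids. On $\mathcal G$, the least squares coefficients are then sufficient given the inputs, and their covariance is at least $\varepsilon^2I/(1+\eta)$.

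### 5.1. First case: the gain for arbitrary radii

Let $\Delta_1\le\dots\le\Delta_r$ be the increments of the greatest convex minorant of $m\mapsto E_m$ on $\{0,\dots,r\}$. Equivalently, they are the isotonic regression of the sequence $R_i^2-a_i$. They are non-negative.

**Corollary 1.** *Under the assumptions of Theorem 1,*
$$\frac{\mathcal R}{\mathcal R_0}=\frac{\sum_i\Delta_i^{1/(\beta+1)}}{\sum_iR_i^{2/(\beta+1)}}+o(1). \tag{22}$$

*Proof.* Call $b\in[0,\infty)^r$ admissible if $\sum_{j\le m}b_j\le E_m$ for all $m$. Compare (2) with the supremum of $\sum_jp_0(b_j)$ over admissible $b$. Deleting the variables with $k\le M$ changes either value by at most $\varepsilon^2rM$. On the other variables, $(1-\delta)a_k\le g_{kj}\le a_k$. By Section 3.1, also $|p_0(b)-p(b)|\le\delta p(b)+C_\delta\varepsilon^2$ for all $b\ge0$. Hence, for an absolute constant $C$,
$$|\mathcal P-\mathcal P_*|\le C\delta\mathcal P_*+C'_\delta\varepsilon^2r^2,\qquad\mathcal P_*=\max_{b\text{ admissible}}\sum_jp(b_j).$$

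If an admissible $b$ is sorted increasingly, its partial sums form a convex minorant of $E$. They are therefore bounded by those of $\Delta$. Since $p$ is increasing and concave, the weak majorization inequality [24] gives $\mathcal P_*=\sum_jp(\Delta_j)$, and likewise $\mathcal P_*\le\sum_jp(R_j^2)$.

Finally, $R_i^2\ge i^{-1}\sum_{l\le i}a_l$ implies $\sum_ip(R_i^2)\ge c\,\varepsilon^2r^2(n/r)^{1/(\beta+1)}$ for some $c>0$. This is of larger order than $\varepsilon^2(r^2+\log^3n)$. Theorem 1 and (21) give (22) on letting $\delta\to0$. ∎

### 5.2. Second case: the radii of the sinusoidal tasks

The second experiment of [1] uses the spline kernel and tasks proportional to $\sqrt2\sin(2\pi ix)$. The smallest class $\mathcal F$ containing these functions has $R_i=2\pi i$. The sequence $R_i^2-a_i$ is increasing, so
$$\Delta_i=\pi^2(3i^2+i-\tfrac14)>\tfrac34R_i^2 .$$
For any $r=o(n/\log^{3/2}n)$, including constant $r$, Corollary 1 yields
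$$\liminf_{n\to\infty}\ \mathcal R/\mathcal R_0\ge(3/4)^{1/3}=0.9085\ldots$$
The ratio converges to this value when $r\to\infty$.

Thus no choice of prior, penalty or algorithm lowers the asymptotic worst-case squared error on this class by more than 9.2%. The statement concerns the class, and does not predict the error at a particular frame for a given sample size.

### 5.3. Third case: equal radii

Let $\bar a=r^{-1}\sum_{i\le r}a_i$, and take $R_i^2=\bar a+\Delta$ for all $i$, with $\Delta\ge0$. Then every $\Delta_i$ equals $\Delta$, and (22) becomes $(\Delta/(\bar a+\Delta))^{1/(\beta+1)}+o(1)$. This tends to zero when $\Delta=o(\bar a)$. The full program (2) gives the exact risk in the range where rotations among the tasks contribute at leading order.

**Corollary 2.** *Assume (A1) and equal radii as above. Let $\log^{3/2}n\le r=o(n/\log^{1+1/\beta}n)$ and $\Delta/(\varepsilon^2ra_r)\to\omega\in[0,\infty)$. Then*
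$$\frac{n\mathcal R}{\sigma^2r^2}\to\frac12+\inf_{z>0}\Big\{z\omega+\int_0^1\!\!\int_1^\infty\Big(1-\sqrt{z(y^\beta-x^\beta)}\Big)_+^2\,dy\,dx\Big\}. \tag{23}$$
*In particular, $\mathcal R_0/\mathcal R$ is of order $(n/r)^{1/(\beta+1)}$.*

*Proof.* Here $\Delta=o(a_r)$, so (A2) holds. Let $\mathcal P'$ be the value of (2) with only the variables $k>r$ and only the constraint $m=r$. By Lagrange duality,
$$\mathcal P'=\inf_{z>0}\Big\{\frac{zr\Delta}{a_r}+\varepsilon^2\sum_{j\le r<k}\Big(1-\sqrt{z(a_k-a_j)/a_r}\Big)_+^2\Big\}.$$
After division by $\varepsilon^2r^2$, these convex functions of $z$ converge pointwise, as Riemann sums, to the function in braces in (23). For $\omega>0$ the limit diverges at both ends of $(0,\infty)$, so the infima converge. For $\omega=0$ the infima tend to zero, which is the infimum of the limit.

Clearly $\mathcal P\le\varepsilon^2r^2/2+\mathcal P'$. For the reverse inequality, write $E_m=m\Delta+e_m$, where
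$$e_m=\sum_{i\le m}(\bar a-a_i)=\frac1r\sum_{j\le m<k\le r}(a_k-a_j).$$
This sequence is concave and vanishes at $0$ and $r$. Its value at $\lfloor r/2\rfloor$ shows that $e_m\ge c\min(m,r-m)a_r$ for some $c>0$.

Set $t_{kj}=1/r$ for $k\le r$. These variables contribute $(\frac12-o(1))\varepsilon^2r^2$ and use $e_m/2$ of the $m$-th budget. For $k>r$, take a nearly optimal solution for $\mathcal P'$, cap it at $\varepsilon^2/\delta$, and delete the rows $k>M$. This loses at most $C\delta\varepsilon^2r^2$, with $C$ independent of $\delta$.

The latter variables use at most $\min(r\Delta,\ mMa_M\varepsilon^2/\delta)$ of the $m$-th budget. For $m\le r/2$, the second expression is $o(ma_r)$, hence at most $e_m/2$. For $m>r/2$, the first is at most $m\Delta+e_m/2$, because $\Delta=o(a_r)$. So $t$ is feasible for large $n$, and
$$\mathcal P=\varepsilon^2r^2/2+\mathcal P'+o(\varepsilon^2r^2).$$
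Theorem 1 and (21) conclude the proof. ∎

## 6. Conclusions

For Sobolev-type kernels and inputs drawn from the measure defining orthogonality, we have determined the asymptotic worst-case value of knowing that the tasks are orthonormal, subject to (A2). At the scale of the single-task risk, this knowledge replaces the squared radii by the isotonic regression of $R_i^2-a_i$. The gain is small for the radii of the sinusoids in [1], and unbounded for equal radii near the feasibility limit.

The estimator needs the radii and the noise level, and adaptation to them is not addressed. When $\mathcal P$ is negligible compared with $\varepsilon^2(r^2+\log^3n)$, Theorem 1 shows that $\mathcal R$ is too, without identifying its order. Windows of missing data, for which [1] reports larger gains, fall outside model (1).
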